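\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ux}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{b}}
\newcommand{\un}{\mathbf{n}}
\newcommand{\ue}{\mathbf{e}}
\newcommand{\ut}{\mathbf{t}}
\newcommand{\uD}{\mathbb{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{exam}{Example}[section]

\title{Definiteness and Singularity of Linear Finite Volume Element Matrices on General Simplicial Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear finite volume element method with barycentric dual cells and exactly integrated fluxes is studied for a fixed, $C^3$, symmetric and uniformly positive definite diffusion matrix in dimension $d\ge 2$. No condition is placed on the shape of the elements. It is shown that the symmetric part of the stiffness matrix is positive definite on all sufficiently fine simplicial meshes if and only if the diffusion matrix has the form $\uD_0+\ub\ux^T+\ux\ub^T+c\,\ux\ux^T$. In that case the stiffness matrix is symmetric on every mesh and is an explicit combination of the finite element stiffness matrix and two mass matrices. For any other diffusion matrix and $d\ge3$, every mesh can be refined, by adding at most $d+3$ vertices inside one element, so that the stiffness matrix is exactly singular. In two dimensions seven vertices suffice, unless the diffusion matrix satisfies an explicit ordinary differential equation along every line. This settles planar solvability for polynomial diffusion matrices; the nonpolynomial solutions of that equation are left open.
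\end{abstract}

\noindent\textbf{Abbreviated title.} Definiteness and Singularity of FVEM Matrices

\section{Introduction}

The linear finite volume element method (FVEM), or box method, seeks a continuous piecewise linear function whose diffusive flux balances the source on each cell of a dual mesh. Its theory rests largely on a comparison with the finite element method (FEM). When the diffusion matrix is constant on each element, the two methods have the same stiffness matrix; see \cite{BR,Hack,XZ}. When it varies smoothly, the FVEM matrix is usually nonsymmetric, but on shape-regular meshes the two bilinear forms differ by a relative amount $O(h)$. The scheme is therefore coercive and uniquely solvable on such meshes once they are fine enough; e.g., see \cite{ELL,XZ}.

Without shape regularity, much more is known for FEM than for FVEM. The FE stiffness matrix is positive definite on every mesh, and Kamenski, Huang, and Xu \cite{KHX} and Kamenski and Huang \cite{KH} bound its condition number on arbitrary anisotropic meshes. Hannukainen, Korotov, and K\v{r}\'{\i}\v{z}ek \cite{HKK} observe that inserting flat elements into a good mesh by refinement cannot increase the FE energy error. Duprez, Lleras, and Lozinski \cite{DLL} and Quiriny et al.\ \cite{Q} treat meshes with isolated degenerate elements. The latter also describe how a flat element contributes a dominant symmetric matrix of rank one.

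The work closest to ours is that of Wang, Huang, and Li \cite{WHL}, who carry the bounds of \cite{KHX} over to FVEM. Following the convergence estimate in \cite{EES}, they measure conditioning by the largest singular value of the stiffness matrix divided by the smallest eigenvalue of its symmetric part. This quotient is meaningful only if the symmetric part is positive definite, which \cite[Lemma~3.3]{WHL} asserts for all sufficiently fine meshes. (We refer throughout to the arXiv version.) The proof, however, uses a trace inequality whose constant depends on the shape of the element. It is also remarked in \cite{WHL} that symmetry holds for piecewise constant diffusion and fails in general.

The objective of this paper is to answer the question these two statements raise: \emph{for which diffusion matrices is fineness of the mesh alone enough?} We consider $C^3$ diffusion matrices in dimension $d\ge2$ and show that definiteness on all fine meshes and symmetry on all fine meshes are the same property. Both hold exactly when
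\begin{equation}\label{inertia}
\uD(\ux)=\uD_0+\ub\ux^T+\ux\ub^T+c\,\ux\ux^T
\end{equation}
for a constant symmetric matrix $\uD_0$, vector $\ub$, and scalar $c$. These fields are known in the theory of separation of variables as planar inertia tensors or special conformal Killing tensors \cite{Ben1,Ben2}. We say that $\uD$ is of \emph{inertia type}. For such $\uD$ we prove that FE condition number bounds transfer to FVEM with a factor $1+O(h^2)$ that is independent of element shape. For every other $\uD$, including every nonconstant scalar coefficient, the definiteness assertion of \cite{WHL} and the bounds based on it need a further hypothesis on the mesh.

An indefinite symmetric part does not prevent a matrix from being invertible, and our main effort goes into the stronger question of solvability. If $d\ge3$ and $\uD$ is not of inertia type, we prove that every mesh has a local refinement on which the stiffness matrix is singular. The coefficient is given in advance and may be arbitrarily close to a constant. For $d=2$ we prove the same unless $\uD$ satisfies equation (\ref{Liou}) below, whose only polynomial solutions are of inertia type. The idea is that a flat element imposes one constraint on trial functions and a slightly different one on test functions. We arrange several flat elements so that, as one vertex moves, the trial constraints lose rank while the test constraints do not. The determinant then changes sign.

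The paper is organized as follows. The scheme is recalled in \S\ref{sec:form}, and diffusion matrices of inertia type are studied in \S\ref{sec:inertia}. The loss of symmetry and definiteness is proved in \S\ref{sec:indef}. Singular meshes are constructed in \S\ref{sec:sing}, which ends with the classification, Theorem~\ref{thm:main}. Examples and conclusions follow in \S\ref{sec:ex} and \S\ref{sec:concl}. An expansion for flat elements is derived in Appendix~A.

\section{Linear finite volume element formulation}\label{sec:form}

Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded, connected polyhedral domain, and consider
\[
-\nabla\cdot(\uD\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Throughout the paper, $\uD=(d_{ij})\in C^3(\overline\Omega)$ is symmetric and $\xi^T\uD\xi\ge\underline d\,|\xi|^2$ with a constant $\underline d>0$. We write $\partial_{\ue}=\ue\cdot\nabla$ and $(\dv\uD)_i=\sum_j\partial_jd_{ij}$.

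A \emph{mesh} is a conforming partition of $\overline\Omega$ into nondegenerate simplices, $h$ is its largest element diameter, and a \emph{face} has dimension $d-1$. A property holds \emph{on all sufficiently fine meshes} if there is $h_0>0$ such that it holds on every mesh with $h<h_0$. Let $U^h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. We identify its members with their vectors of values at the interior vertices.

The dual cell $K_P^*$ of a vertex $P$ meets each element containing $P$ in the set where the barycentric coordinate of $P$ is the largest. The function $\Pi_h^*v$ equals $v(P)$ on $K_P^*$. For $u,v\in U^h$, the stiffness and mass matrices are defined by
\begin{align*}
v^TA_{FV}u&=-\sum_P v(P)\int_{\partial K_P^*}(\uD\nabla u)\cdot\un\,\ud s,
& v^TM_{FV}u&=\int_\Omega u\,\Pi_h^*v\,\ud\ux,\\
v^TA_{FE}u&=\int_\Omega(\uD\nabla u)\cdot\nabla v\,\ud\ux,
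& v^TM_{FE}u&=\int_\Omega uv\,\ud\ux .
\end{align*}
The FVEM equations are $(A_{FV}u)_P=\int_{K_P^*}f\,\ud\ux$. The divergence theorem on the sets $K\cap K_P^*$ gives
\begin{equation}\label{local}
v^TA_{FV}u=\sum_K\nabla u|_K\cdot L_K(v),\qquad
L_K(v)=\int_{\partial K}(\Pi_h^*v)\,\uD\un\,\ud s-\int_K(\Pi_h^*v)\dv\uD\,\ud\ux .
\end{equation}
Note that $L_K$ is a linear function of the values of $v$ at the vertices of $K$, and that $L_K(1)=0$. The next lemma shows that, when $K$ degenerates, only the factor $\nabla u|_K$ can become unbounded.

\begin{lem}\label{lem:L}
Let the vertices of $K$ vary, with its orientation kept fixed. Then $L_K$ extends continuously to degenerate positions of $K$, and the extension has the following properties.
\begin{enumerate}
\item[(i)] If two vertices coincide and $v$ has the same value at both, then $L_K(v)=0$.
\item[(ii)] If $K$ lies in a hyperplane with unit normal $\un$, and $g=\un^T\uD\un$, then
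\begin{equation}\label{ell}
\ell_K(v):=\un\cdot L_K(v)=\sum_{i=0}^d(\un\cdot\mathbf a_i)\,\avg_{F_i}(g\,\Pi_h^*v).
\end{equation}
Here $F_i$ are the faces of $K$, $\mathbf a_i$ is the limit of $|F_i|$ times the outward unit normal, and averages are taken in barycentric coordinates.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
L_K(v)=\sum_i\avg_{F_i}\big((\Pi_h^*v)\uD\big)\mathbf a_i-|K|\avg_K\big((\Pi_h^*v)\dv\uD\big).
\]
In barycentric coordinates $\Pi_h^*v$ does not depend on the positions of the vertices, while $\mathbf a_i$ and $|K|$ are polynomials in these positions. This proves continuity. In case (i), $|K|=0$ and the faces containing both vertices have $\mathbf a_i=0$. The other two faces carry the same average, and their vectors $\mathbf a_i$ cancel because $\sum_i\mathbf a_i=0$. In case (ii), $|K|=0$ and each $\mathbf a_i$ is parallel to $\un$.
\end{proof}

\section{Diffusion matrices of inertia type}\label{sec:inertia}

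The geometric meaning of (\ref{inertia}) is that the diffusivity normal to any hyperplane is constant along that hyperplane. This is a form of the known description of special conformal Killing tensors in Euclidean space, and we include the short proof.

\begin{lem}\label{lem:char}
$\uD$ is of inertia type if and only if
\begin{equation}\label{killing}
\partial_{\ue}(\un^T\uD\un)=0\quad\text{in }\Omega\quad\text{for all constant vectors }\ue\perp\un .
\end{equation}
\end{lem}

\begin{proof}
If (\ref{inertia}) holds, then $\un^T\uD\un$ depends on $\ux$ only through $\ux\cdot\un$, which gives (\ref{killing}).

Conversely, fix $\ux$ and let $q_k(\un)=\un^T(\partial_k\uD)\un$. By (\ref{killing}), $n_lq_k=n_kq_l$ as polynomials in $\un$. Since $d\ge2$, $n_k$ divides $q_k$, and the quotient is a linear form $2\boldsymbol w\cdot\un$ independent of $k$. Thus
\[
\partial_kd_{ij}=\delta_{ik}w_j+\delta_{jk}w_i
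\]
for a $C^2$ vector field $\boldsymbol w$. For $k\ne l$ it follows that
\[
2\partial_lw_k=\partial_k\partial_ld_{kk}=0,\qquad
\partial_lw_l=\partial_l\partial_kd_{kl}=\partial_kw_k=:c,\qquad
\partial_lc=\partial_k\partial_lw_k=0 .
\]
As $\Omega$ is connected, $c$ is constant and $\boldsymbol w=\ub+c\ux$. Hence all first derivatives of $\uD-\ub\ux^T-\ux\ub^T-c\,\ux\ux^T$ vanish.
\end{proof}

\begin{thm}\label{thm:inertia}
Let $\uD$ have the form $(\ref{inertia})$. Then, on every mesh, $A_{FV}$ is symmetric and
\begin{equation}\label{identity}
A_{FV}=A_{FE}-(d+1)\,c\,(M_{FV}-M_{FE}).
\end{equation}
If $c\le0$, it is positive definite on every mesh. For any $c$, with $\theta_h=d\,|c|\,h^2/(2\underline d)$,
\begin{equation}\label{equiv}
(1-\theta_h)A_{FE}\le A_{FV}\le(1+\theta_h)A_{FE}.
\end{equation}
In particular, if $\theta_h<1$, then $A_{FV}$ is positive definite and the spectral condition numbers satisfy
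\[
\kappa(A_{FV})\le\frac{1+\theta_h}{1-\theta_h}\,\kappa(A_{FE}).
\]
The same bound with the factor squared holds after Jacobi scaling of both matrices.
\end{thm}

\begin{proof}
Let $w=\Pi_h^*v-v$. It has the same trace on the two sides of an interior face, vanishes on boundary faces, and has mean zero on every element and every face (cf.\ \cite[Lemma~2.2]{WHL}). The jump of $\nabla u$ across an interior face $F$ is parallel to its unit normal $\un_F$. Integrating $v^TA_{FE}u$ by parts on each element and subtracting from (\ref{local}), we get
\[
v^T(A_{FV}-A_{FE})u=\sum_FJ_F(u)\int_F(\un_F^T\uD\un_F)\,w\,\ud s-\sum_K\int_K(\dv\uD\cdot\nabla u)\,w\,\ud\ux ,
\]
where the constant $J_F(u)$ is the sum of the two outward normal derivatives of $u$ on $F$. The first sum vanishes since $\un_F^T\uD\un_F$ is constant on $F$. Moreover, $\dv\uD=(d+1)(\ub+c\ux)$, so on each element $\dv\uD\cdot\nabla u$ equals $(d+1)c\,u$ plus a constant. This gives (\ref{identity}).

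The element matrices of $M_{FV}-M_{FE}$ are invariant under permutations of the vertices and have zero row sums. Hence
\[
v^T(M_{FV}-M_{FE})u=\gamma_d\sum_K|K|\sum_{i<j}(u_i-u_j)(v_i-v_j),
\]
where $i,j$ run over the vertices of $K$. This form is symmetric. The off-diagonal entries of the element matrices are positive for $M_{FV}$ and equal to $|K|/((d+1)(d+2))$ for $M_{FE}$, so $\gamma_d<1/((d+1)(d+2))$. By \cite[\S4 and Appendix~A]{WHL}, the diagonal entries for $M_{FV}$ are $|K|(d+1)^{-2}\sum_{i=1}^{d+1}1/i$. Therefore
\[
d\,\gamma_d=\frac1{(d+1)^2}\left(\sum_{i=1}^{d+1}\frac1i-\frac{2(d+1)}{d+2}\right)>0,
\]
because the sum is $11/6$ for $d=2$ and exceeds $2$ for $d\ge3$. Using $|u_i-u_j|\le h|\nabla u|$ on each of the $d(d+1)/2$ edges of an element, we obtain
\[
0\le(d+1)\,u^T(M_{FV}-M_{FE})u\le\frac d2\,h^2\int_\Omega|\nabla u|^2\,\ud\ux\le\frac{d\,h^2}{2\underline d}\,u^TA_{FE}u .
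\]
This proves (\ref{equiv}) and the assertion for $c\le0$. The condition number bounds follow from Rayleigh quotients, since (\ref{equiv}) also holds for the diagonal parts.
\end{proof}

Thus the bounds of \cite{KH,KHX} apply to FVEM for this class of coefficients, whatever the shape of the elements.

\section{Loss of symmetry and definiteness}\label{sec:indef}

In this section we insert a few flat elements into a given mesh and compute their leading contribution to $A_{FV}$. The first step is a standard use of regular triangulations \cite{DRS}.

\begin{lem}\label{lem:insert}
Let $S$ be a $d$-simplex in the interior of an element $T$. The mesh has a refinement that contains $S$ as an element, subdivides only $T$, and has the $d+1$ vertices of $S$ as its only new vertices.
\end{lem}

\begin{proof}
Lift the vertices of $S$ to height $0$ and those of $T$ to height $1$. Then the lift of $S$ is a facet of the lower convex hull, with all other lifted points strictly above it. A small generic perturbation of the heights preserves this and makes all lower facets simplices. Their projections triangulate $T$. The faces of $T$ contain no new vertex and so are not subdivided.
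\end{proof}

\subsection{Splitting a vertex into three}\label{sec:split}

Let $\cT_0$ be a mesh with a face $F=\conv(O,W_1,\dots,W_{d-1})$ whose vertices are interior. Take $O$ as the origin. Let $K^\pm=\conv(F,N^\pm)$ be the two elements sharing $F$, let $\un$ be the unit normal of $F$ pointing into $K^+$, and put $g=\un^T\uD\un$. For small $s>0$, $\eps>0$, and $|\delta|$, define
\[
\ut=W_1+\dots+W_{d-1},\qquad C=2s\ut,\qquad B=s\ut+\delta W_1+\eps\un .
\]
Write $W_{(k)}$ for the list of the $W_j$ with $j\ne k$, which is empty if $d=2$.

First subdivide $F$, and with it $K^\pm$, at the point $C$. This divides $F$ into $\conv(C,W_1,\dots,W_{d-1})$ and the faces
\[
F_k=\conv(O,C,W_{(k)}),\qquad |F_k|=2s|F|,\qquad k=1,\dots,d-1 .
\]
Let $\omega=\bigcup_k\conv(F_k,N^+)$. Its boundary faces are $F_k$, $\conv(O,W_{(k)},N^+)$, and $\conv(C,W_{(k)},N^+)$. The midpoint $s\ut$ of $OC$ lies strictly on the inner side of the faces of the last two kinds. Hence, for fixed $s$ and small $|\delta|$ and $\eps>0$, the point $B$ lies strictly on the inner side of every boundary face of $\omega$. We replace the elements in $\omega$ by the cones from $B$ over these faces. The result is a refinement $\cT(s,\delta,\eps)$ of $\cT_0$ with two new vertices.

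As $\eps\to0$ with $s$ and $\delta$ fixed, only the elements $K_k=\conv(B,F_k)$ degenerate. Let $u^{(k)}$ be the affine function on the hyperplane of $F$ that agrees with $u$ at the vertices of $F_k$. Then
\begin{equation}\label{rho}
\eps\nabla u|_{K_k}\to\rho_k(u)\,\un,\qquad \rho_k(u)=u(B)-u^{(k)}(s\ut+\delta W_1).
\end{equation}
Let $\ell_k$ be the functional (\ref{ell}) of $K_k$ at $\eps=0$. For fixed nodal vectors $u$ and $v$, (\ref{local}) and Lemma~\ref{lem:L} give
\begin{equation}\label{lead}
\lim_{\eps\to0}\eps\,v^TA_{FV}u=\sum_{k=1}^{d-1}\rho_k(u)\,\ell_k(v).
\end{equation}
We shall use the two functionals
\[
\rho(v)=v(B)-\tfrac12\big(v(O)+v(C)\big),\qquad \rho_*(v)=v(C)-v(O).
\]
At $\delta=0$ all the trial functionals $\rho_k$ equal $\rho$.

To describe the test functionals $\ell_k$, let $(\alpha,\beta,\tau)$, $\tau=(\tau_j)_{j\ne k}$, be barycentric coordinates on a $(d-1)$-simplex. Let $\Sigma$ be the closed subset on which $\beta$ is the largest coordinate, and let $\langle\cdot\rangle$ denote the average over $\Sigma$. Set
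\[
\sigma=1-\sum_j\tau_j,\qquad \underline\beta=\max\Big(\frac\sigma2,\ \max_j\tau_j\Big),\qquad \chi=\frac{3\underline\beta-\sigma}2 ,
\]
where $\sigma=1$ and $\underline\beta=1/2$ if $d=2$. On $\Sigma$ we have $\sigma\ge1/d$, $\sigma/2\le\underline\beta\le\sigma$, and $\tau_j\le1/2$. Consequently,
\begin{equation}\label{chi}
0<\chi\le\underline\beta\le\tfrac12\quad\text{on }\Sigma,\qquad \chi=\tfrac14\quad\text{where }\tau=0 .
\end{equation}
Finally, with $X_k=\sum_{j\ne k}\tau_jW_j$, define
\begin{equation}\label{munu}
\mu_k=\langle g(X_k)\rangle>0,\qquad \nu_k=\langle\chi\,\partial_{\ut}g(X_k)\rangle .
\end{equation}

\begin{lem}\label{lem:exp}
At $\delta=0$ and as $s\to0$,
\begin{equation}\label{expansion}
\tilde\ell_k:=\frac{d}{s|F|}\,\ell_k=\tilde\mu_k\,\rho-s\,\nu_k\,\rho_*+O(s^2),
\end{equation}
where the numbers $\tilde\mu_k$ satisfy $\tilde\mu_k=2\mu_k+O(s)$.
\end{lem}

The proof is a Taylor expansion of (\ref{ell}) and is given in Appendix~A.

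\subsection{Smallest eigenvalue of the symmetric part}

\begin{thm}\label{thm:indef}
Suppose that $\uD$ is not of inertia type. Then every mesh has refinements, with $d+3$ new vertices inside one element, on which $A_{FV}$ is nonsymmetric and $\lambda_{\min}((A_{FV}+A_{FV}^T)/2)$ is negative and arbitrarily large in modulus.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:char} there are unit vectors $\ue\perp\un$ and an open ball $U$ on which $\partial_{\ue}g\ne0$, where $g=\un^T\uD\un$. We may take $U$ in the interior of an element. Choose $F\subset U$ normal to $\un$ such that $\ut$ is a positive multiple of $\ue$. Choose $N^+\in U$ on the side of $F$ to which $\un$ points. Lemma~\ref{lem:insert} with $S=\conv(F,N^+)$ provides $\cT_0$, and we consider $\cT(s,0,\eps)$.

By (\ref{lead}), $\eps\,v^TA_{FV}u\to\rho(u)\ell(v)$ with $\ell=\sum_k\ell_k$. By (\ref{chi}) and (\ref{munu}), the $\nu_k$ are nonzero and have the same sign. Lemma~\ref{lem:exp} therefore shows that $\ell$ and $\rho$ are linearly independent for a small fixed $s$. So the limit form is not symmetric, and there is $v$ with $\rho(v)=1$ and $\ell(v)=-1$. For this $v$ we have $\eps\,v^TA_{FV}v\to-1$. Both assertions follow by taking $\eps$ small.
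\end{proof}

\section{Singularity of the stiffness matrix}\label{sec:sing}

We begin with a criterion that serves in all dimensions. Let $O$ be an interior vertex of a mesh $\cT_0$. Consider a family $\cT(s,\delta,\eps)$ of fixed connectivity whose vertices are those of $\cT_0$ together with $r$ points $Q_1,\dots,Q_r\in\Omega$. These points depend continuously on the parameters and equal $O$ at $(0,0,0)$. We call the family a \emph{splitting of $O$} if the following hold.
\begin{enumerate}
\item[(S1)] For each small $s>0$ there is $\eps_0(s)>0$ such that $\cT(s,\delta,\eps)$ is a mesh refining $\cT_0$ whenever $|\delta|\le\eps_0(s)$ and $0<\eps\le\eps_0(s)$. The orientation of each element and its parent in $\cT_0$ do not depend on the parameters.
\item[(S2)] At $(0,0,0)$, one child of each element of $\cT_0$ coincides with its parent, and every other child has at least two vertices at $O$.
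\end{enumerate}
The family in \S\ref{sec:split} is a splitting with $r=2$. Indeed, $\conv(C,W_1,\dots,W_{d-1},N^\pm)$ becomes $K^\pm$, and every other child of $K^\pm$ contains two of $O,B,C$.

We identify a column vector $y$ with the functional $v\mapsto v^Ty$. Let $Y$ be the $r$-dimensional space spanned by the functionals $v\mapsto v(Q_j)-v(O)$.

\begin{lem}\label{lem:sign}
Consider a splitting of $O$. Suppose that for each small $s>0$ and $|\delta|\le\eps_0(s)$ there are linearly independent nodal vectors $z_1,\dots,z_r$, continuous in $\delta$ and vanishing at the vertices of $\cT_0$, such that
\begin{equation}\label{cols}
\eps A_{FV}z_1\to\delta\,y_1(s,\delta),\qquad \eps A_{FV}z_j\to y_j(s,\delta)\quad(2\le j\le r)
\end{equation}
as $\eps\to0$, with all $y_j$ continuous in $\delta$. Suppose also that $Y_s=\mathrm{span}\{y_1(s,0),\dots,y_r(s,0)\}$ has a basis that converges to a basis of $Y$ as $s\to0$. Then $A_{FV}$ is singular on $\cT_0$ or on one of the meshes $\cT(s,\delta,\eps)$.
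\end{lem}

\begin{proof}
Assume that the stiffness matrix $A_0$ of $\cT_0$ is nonsingular. Let $\phi_1,\dots,\phi_N$ be the nodal basis functions of $\cT_0$, regarded as functions on the refined mesh, and let $q_k=A_{FV}\phi_k$. By (\ref{local}),
\[
q_k(v)=\sum_K\nabla\phi_k|_{\mathrm{parent}(K)}\cdot L_K(v).
\]
The gradients do not depend on the parameters. By Lemma~\ref{lem:L}, $q_k(s,\delta,\eps)$ therefore extends continuously to $\eps=0$ and to the point $(0,0,0)$.

Let $v$ be annihilated by $Y$, so that $v(Q_j)=v(O)$ for all $j$, and let $v_0$ be its restriction to the vertices of $\cT_0$. By (S2) and Lemma~\ref{lem:L}(i), the value of $q_k(0,0,0)$ at $v$ is $v_0^TA_0\phi_k$. Since $A_0$ is nonsingular, the vectors $q_k(0,0,0)$ and a basis of $Y$ together form a basis of $\mathbb{R}^{N+r}$. By the assumption on $Y_s$, we can thus fix a small $s$ for which the continuous function
\[
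\Phi(\delta)=\det\big[q_1(s,\delta,0),\dots,q_N(s,\delta,0),\,y_1(s,\delta),\dots,y_r(s,\delta)\big]
\]
is nonzero at $\delta=0$. It then has constant sign on some interval $|\delta|\le\delta_0$ with $0<\delta_0\le\eps_0(s)$.

The matrix $[\phi_1,\dots,\phi_N,z_1,\dots,z_r]$ is block triangular. Its determinant is $Z(\delta)=\det(z_j(Q_i))$, which also has constant sign. Multiplying this matrix by $A_{FV}$ and using (\ref{cols}), we find
\[
\eps^r\,Z(\delta)\det A_{FV}\to\delta\,\Phi(\delta)\qquad(\eps\to0).
\]
For a small fixed $\eps$, $\det A_{FV}$ therefore has opposite signs at $\delta=\pm\delta_0$. By (S1), every intermediate $\delta$ gives a mesh, and the determinant is continuous in $\delta$. Hence it vanishes on one of these meshes.
\end{proof}

\subsection{Three and more dimensions}

For $d\ge3$ the splitting in \S\ref{sec:split} has at least two flat elements. Their trial functionals agree at $\delta=0$. By Lemma~\ref{lem:exp}, their test functionals are not all proportional for small $s$ if the ratios $\nu_k/\mu_k$ differ. We show that this can always be arranged.

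\begin{lem}\label{lem:ratio}
Let $d\ge3$, let $\ue\perp\un$ be unit vectors, and suppose that $g=\un^T\uD\un$ satisfies $\partial_{\ue}g\ne0$ on an open ball $U\subset\Omega$. Then there is a $(d-1)$-simplex $F\subset U$ normal to $\un$, with a distinguished vertex $O$, for which the ratios $\nu_k/\mu_k$ in $(\ref{munu})$ are not all equal.
\end{lem}

\begin{proof}
Suppose that $\nu_1/\mu_1=\nu_2/\mu_2$ for all such $F$ and $O$. By continuity this remains true when the edge vectors $W_j$ issuing from $O$ are linearly dependent. Let $\ux_0$ be the center of $U$ and put $\varphi(x)=g(\ux_0+x\ue)$. Take $O=\ux_0+x\ue$ and the edge vectors $W_1=w\ue$ and $W_j=0$ for $j\ge2$. Then $\ut=w\ue$, and relative to $O$ we have $X_1=0$ and $X_2=\tau_1w\ue$. After division by $w$, the equality of the ratios reads
\begin{equation}\label{funeq}
\varphi(x)\,\langle\chi\,\varphi'(x+\tau_1w)\rangle=\langle\chi\rangle\,\varphi'(x)\,\langle\varphi(x+\tau_1w)\rangle
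\end{equation}
for all small $x$ and $w$. Put
\[
R_m=\frac{\langle\chi\rangle\langle\tau_1^m\rangle}{\langle\chi\,\tau_1^m\rangle}>0,\qquad m\ge1 .
\]
Differentiating (\ref{funeq}) once in $w$ at $w=0$ gives $\varphi\varphi''=R_1(\varphi')^2$. As $\varphi>0$, this equation implies that $\varphi$ is $C^\infty$. We may then differentiate $m$ times to get
\begin{equation}\label{rec}
\varphi\,\varphi^{(m+1)}=R_m\,\varphi'\varphi^{(m)},\qquad m\ge1 .
\end{equation}
Since $\varphi'\ne0$, no derivative of $\varphi$ vanishes. Differentiate (\ref{rec}) in $x$, divide by $\varphi'\varphi^{(m+1)}$, and use (\ref{rec}) with the indices $1$, $m$, and $m+1$. The result is $1+R_{m+1}=R_1+R_m$, so
\begin{equation}\label{arith}
R_m=1+m(R_1-1).
\end{equation}

On the other hand, $\tau_1$ attains its maximum over $\Sigma$ only at the point $\beta=\tau_1=1/2$, where $\chi=1/2$. The densities $\tau_1^m/\langle\tau_1^m\rangle$ concentrate at this point as $m\to\infty$, and $\chi$ is continuous. Hence $R_m\to2\langle\chi\rangle$, which lies in $(0,1)$ by (\ref{chi}). A sequence of the form (\ref{arith}) can converge only to $1$, and we have a contradiction.
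\end{proof}

\begin{thm}\label{thm:sing3}
Let $d\ge3$ and suppose that $\uD$ is not of inertia type. Then every mesh has a refinement, with at most $d+3$ new vertices inside one element, on which $A_{FV}$ is singular.
\end{thm}

\begin{proof}
Choose $\ue$, $\un$, and $U$ as in the proof of Theorem~\ref{thm:indef}, and $F$ by Lemma~\ref{lem:ratio}. Since the ratios are not all equal, we can number the $W_k$ so that
\begin{equation}\label{gap}
\nu_1\sum_k\mu_k-\mu_1\sum_k\nu_k\ne0 .
\end{equation}
Use Lemma~\ref{lem:insert} as before to obtain a mesh $\cT_0$ with the face $F$, and split $O$ as in \S\ref{sec:split}.

Let $z_1(C)=1$, $z_1(B)=1/2$, and $z_2(B)=1$, with all other nodal values zero. For $u=z_1$, the function $u^{(k)}$ in (\ref{rho}) is $1/(2s)$ times the $k$-th coordinate in the basis $W_1,\dots,W_{d-1}$. Thus
\[
\rho_1(z_1)=-\frac{\delta}{2s},\qquad \rho_k(z_1)=0\quad(k\ge2),\qquad \rho_k(z_2)=1\quad(k\ge1).
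\]
By (\ref{lead}), condition (\ref{cols}) holds with $y_1=-\ell_1/(2s)$ and $y_2=\sum_k\ell_k$. By Lemma~\ref{lem:exp}, the following two members of $Y_s$ have the stated limits as $s\to0$:
\[
\sum_k\tilde\ell_k\to2\Big(\sum_k\mu_k\Big)\rho,\qquad
\frac1s\Big(\tilde\mu_1\sum_k\tilde\ell_k-\tilde\ell_1\sum_k\tilde\mu_k\Big)\to2\Big(\nu_1\sum_k\mu_k-\mu_1\sum_k\nu_k\Big)\rho_* .
\]
In view of (\ref{gap}), the limits form a basis of $Y=\mathrm{span}\{\rho,\rho_*\}$. Lemma~\ref{lem:sign} completes the proof.
\end{proof}

\subsection{Two dimensions}

In the plane the splitting in \S\ref{sec:split} has only one flat element, so we use a larger one. It applies unless
\begin{equation}\label{Liou}
\partial_{\ue}^3\psi=\partial_{\ue}\psi\;\partial_{\ue}^2\psi\quad\text{in }\Omega,\qquad\psi=\ln(\un^T\uD\un),\qquad\text{for all orthonormal }\ue,\un .
\end{equation}
Equivalently, on each segment with direction $\ue$, $\psi$ solves Liouville's equation $\psi''=\lambda\exp(\psi)$ with a constant $\lambda$ that may depend on the segment. Matrices of inertia type satisfy (\ref{Liou}) by Lemma~\ref{lem:char}.

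\begin{thm}\label{thm:sing2}
Let $d=2$ and suppose that $(\ref{Liou})$ fails. Then every mesh has a refinement, with at most seven new vertices inside one element, on which $A_{FV}$ is singular.
\end{thm}

\begin{proof}
For some $\ue,\un$, the equation in (\ref{Liou}) fails on an open set, and hence at a point $O$ interior to an element. Use coordinates $(x,y)$ along $\ue,\un$ with origin $O$. By Lemma~\ref{lem:insert}, three new vertices give a mesh $\cT_0$ with an edge $OE$, $E=(a,0)$, $a>0$, inside that element. Let $N^+$ and $N^-$ be the opposite vertices above and below $OE$. Put
\[
Q_1=(2s,2\eps),\qquad Q_2=(4s,\eps),\qquad Q_3=(6s,0),\qquad Q_4=(6s+\delta,2\eps).
\]
The five positively oriented triangles
\[
K_1=OQ_3Q_2,\quad K_2=OQ_2Q_1,\quad K_3=Q_1Q_2Q_4,\quad K_4=Q_2Q_3Q_4,\quad K_5=Q_3EQ_4
\]
fill the trapezoid $OEQ_4Q_1$. Join $N^+$ to the chain $O,Q_1,Q_4,E$ and $N^-$ to the chain $O,Q_3,E$. This defines a splitting of $O$ with $r=4$.

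As $\eps\to0$, only $K_1,\dots,K_5$ degenerate. For fixed nodal values, $\partial_xu|_{K_i}$ and $\rho_i(u):=\eps\,\partial_yu|_{K_i}$ do not depend on $\eps$. As in (\ref{lead}),
\[
\eps A_{FV}u\to\sum_{i=1}^5\rho_i(u)\,\ell_i,\qquad\ell_i=\ell_{K_i}.
\]
Let $z_1$ take at each $Q_j$ the value of its abscissa, and vanish at the other vertices. Then $z_1=x$ on $K_1,\dots,K_4$, while on $K_5$
\[
z_1=x-\frac{a}{a-6s}\Big(x-6s-\frac{\delta y}{2\eps}\Big).
\]
Let $z_2,z_3,z_4$ be the unit nodal vectors at $Q_2,Q_1,Q_4$, in this order. The four vectors are independent because $z_1(Q_3)\ne0$. Condition (\ref{cols}) holds with
\[
y_1=\frac{a}{2(a-6s)}\,\ell_5,\qquad y_j=\sum_{i=1}^5\rho_i(z_j)\,\ell_i\quad(j=2,3,4).
\]
By Lemma~\ref{lem:sign}, it suffices to show that $Y_s=Y$ for small $s$.

Let $G$ be an antiderivative of $g(x,0)$, where $g=\un^T\uD\un$. Formula (\ref{ell}) reads $\ell_K(v)=-\oint_{\partial K}g\,\Pi_h^*v\,\ud x$, and summation by parts gives
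\begin{equation}\label{ell2}
\ell_K(v)=\sum_{PP'}G\Big(\frac{x_P+x_{P'}}2\Big)\big(v(P')-v(P)\big),
\end{equation}
where the sum runs over the positively oriented edges of $K$. Set $\delta=0$ and $Q_0=O$, and define
\[
p_j(v)=v(Q_j)-v(Q_{j-1}),\qquad \Delta_j=G((j+1)s)-G(js)>0,\qquad j=1,\dots,4 .
\]
The $p_j$ form a basis of $Y$. By (\ref{ell2}), $\ell_4$ and $\ell_5$ are positive multiples of $p_4$, and modulo $p_4$,
\[
\ell_1=\Delta_2(p_1+p_2)-(\Delta_3+\Delta_4)p_3,\qquad
\ell_2=\Delta_1p_1-\Delta_2p_2,\qquad
\ell_3=\Delta_4p_3-\Delta_3p_2 .
\]
In particular $p_4\in Y_s\subset Y$. The matrix $(\rho_i(z_{j+1}))_{i,j=1}^3$ is triangular, since $Q_1$ is not a vertex of $K_1$ and $Q_4$ is not a vertex of $K_1$ or $K_2$. Its diagonal entries are nonzero, since the opposite edges $OQ_3$, $OQ_2$, $Q_1Q_2$ are not vertical. Hence $Y_s=Y$ if $\ell_1,\ell_2,\ell_3$ are independent modulo $p_4$.

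The expressions for $\ell_2$ and $\ell_3$ vanish together exactly on the multiples of $(p_1,p_2,p_3)=(\Delta_2/\Delta_1,\,1,\,\Delta_3/\Delta_4)$. Substituting this in $\ell_1$, we see that independence is equivalent to
\[
\Lambda(s):=\ln\frac{\Delta_2\Delta_4(\Delta_1+\Delta_2)}{\Delta_1\Delta_3(\Delta_3+\Delta_4)}\ne0 .
\]
With $\psi_j=\ln(\Delta_j/s)$ we have
\[
\Lambda(s)=\frac{\psi_4-3\psi_3+3\psi_2-\psi_1}2+\ln\cosh\frac{\psi_2-\psi_1}2-\ln\cosh\frac{\psi_4-\psi_3}2 .
\]
Here $\psi_j$ is the value at $js$ of the function $x\mapsto\ln\big((G(x+s)-G(x))/s\big)$, which tends to $\psi(x)=\ln g(x,0)$ in $C^3$ near $0$. So the first term is $\frac12s^3\psi'''(0)+o(s^3)$. The two arguments of $\cosh$ are both $\frac12s\psi'(0)+o(s)$, and the first minus the second is $-s^2\psi''(0)+o(s^2)$. The mean value theorem now gives
\[
\Lambda(s)=\frac{s^3}2\big(\psi'''(0)-\psi'(0)\psi''(0)\big)+o(s^3).
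\]
This is nonzero for small $s$ by the choice of $O$.
\end{proof}

The four-point test in this proof was suggested by the functional equation for the Cauchy mean value theorem with the mean value at the midpoint, studied in \cite{BIM}. No result of that paper is used.

\begin{cor}\label{cor:2D}
For $d=2$, the conclusion of Theorem~\ref{thm:sing2} holds if
\begin{enumerate}
\item[(i)] the entries of $\uD$ are polynomials and $\uD$ is not of inertia type; or
\item[(ii)] $\uD=g(\ux)I$ and a level curve of $g$ has nonzero curvature at a point where $\nabla g\ne0$.
\end{enumerate}
\end{cor}

\begin{proof}
Assume that (\ref{Liou}) holds. In case (i), the restriction of $g=\un^T\uD\un$ to a segment with direction $\ue$ is a polynomial with $gg''-(g')^2=\lambda g^3$. If its degree is $m\ge1$, the left side has degree exactly $2m-2$, whereas the right side is zero or has degree $3m$. So the restriction is constant, and Lemma~\ref{lem:char} gives a contradiction.

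In case (ii), $\psi=\ln g$ does not depend on $\un$. With subscripts denoting derivatives, polarization of (\ref{Liou}) gives
\[
3\psi_{ijk}=\psi_i\psi_{jk}+\psi_j\psi_{ik}+\psi_k\psi_{ij}.
\]
Thus $\psi\in C^4$. Differentiating in $x_l$ and exchanging $k$ and $l$, we get $\psi_k\psi_{ijl}=\psi_l\psi_{ijk}$. At the given point choose axes with $\psi_1\ne0$ and $\psi_2=0$. Then $\psi_{ij2}=0$, and so $\psi_1\psi_{22}=3\psi_{122}=0$. The curvature $|\psi_{22}/\psi_1|$ vanishes, which is again a contradiction.
\end{proof}

\subsection{The classification}

\begin{thm}\label{thm:main}
Let $d\ge2$, and let $\uD\in C^3(\overline\Omega)$ be symmetric and uniformly positive definite. The following are equivalent.
\begin{enumerate}
\item[(a)] $\uD$ has the form $(\ref{inertia})$.
\item[(b)] $A_{FV}$ is symmetric on all sufficiently fine meshes.
\item[(c)] $(A_{FV}+A_{FV}^T)/2$ is positive definite on all sufficiently fine meshes.
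\end{enumerate}
If $d\ge3$, or if $d=2$ and $\uD$ is polynomial, they are also equivalent to
\begin{enumerate}
\item[(d)] $A_{FV}$ is nonsingular on all sufficiently fine meshes.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:inertia}, (a) implies (b), (c), and (d). Refinement does not increase $h$. So if (a) fails, then (b) and (c) fail by Theorem~\ref{thm:indef}, and in the stated cases (d) fails by Theorem~\ref{thm:sing3} and Corollary~\ref{cor:2D}(i).
\end{proof}

Since the dual cells have disjoint interiors, every load vector arises from a smooth $f$. On a singular mesh there are thus smooth sources for which the FVEM equations have no solution. By contrast, as in \cite{HKK}, the FE solution on that mesh is at least as accurate in the energy norm as on the mesh that was refined.

\section{Examples}\label{sec:ex}

The following examples are worked out analytically.

\begin{exam}
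By Lemma~\ref{lem:char}, a scalar coefficient is of inertia type only if it is constant. Hence, for $\uD=(1+\eta x_1)I$ on $(-\frac12,\frac12)^d$ with $0<\eta\le1$ and $d\ge2$, every mesh has a singular refinement, however small $\eta$ is.

The loss of definiteness can be checked directly. Let $d=2$ and $\eta=1$, and let the only flat element have the vertices $O=(0,0)$, $C=(2s,0)$, $B=(s,\eps)$. Formula (\ref{ell2}) gives $\ell=s(1+s)\rho-\frac18s^2\rho_*$. With $v(O)=0$, $v(C)=1$, and $v(B)=\frac12+\frac{s}{16(1+s)}$, we obtain
\[
\lim_{\eps\to0}\eps\,v^TA_{FV}v=-\frac{s^3}{256(1+s)}<0 .
\]
\end{exam}

\begin{exam}
On the unit square let
\[
\uD=\begin{bmatrix}2+2x_1&x_2\\x_2&2\end{bmatrix}.
\]
Both its eigenvalues and its eigenvectors vary. It has the form (\ref{inertia}) with $c=0$, so $A_{FV}=A_{FE}$ on every mesh.
\end{exam}

\begin{exam}
The rotating diffusion matrix used in the computations of \cite[Example~5.4]{WHL} has
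\[
d_{22}=0.01+0.99\sin^2(\pi\sin x_1\cos x_2)
\]
on the unit square. For fixed $x_2\in(0,1)$, the function $\psi=\ln d_{22}$ of $x_1$ is analytic, periodic, and nonconstant on $\mathbb{R}$. If $\psi''=\lambda\exp(\psi)$ held on an interval, it would hold on $\mathbb{R}$. Integration over a period would give $\lambda=0$, and $\psi$ would be constant. So (\ref{Liou}) fails, and every mesh has a singular refinement for this coefficient.
\end{exam}

\begin{exam}\label{ex:open}
The matrix $\uD=\exp(x_1)I$ is not of inertia type. It has arbitrarily fine meshes on which definiteness fails for every $d\ge2$, and arbitrarily fine singular meshes for $d\ge3$. For $d=2$ it satisfies (\ref{Liou}), and we do not know whether arbitrarily fine singular meshes exist.
\end{exam}

\section{Conclusions}\label{sec:concl}

We have determined the $C^3$ diffusion matrices for which the linear FVEM stiffness matrix has a positive definite symmetric part on all sufficiently fine simplicial meshes in dimension $d\ge2$. They are the matrices (\ref{inertia}). For them the scheme is symmetric, and its condition number is that of FEM up to a factor $1+O(h^2)$. For all other coefficients, a few flat elements destroy definiteness. They can also destroy solvability if $d\ge3$, or if $d=2$ and (\ref{Liou}) fails. Solvability remains undecided for the planar solutions of (\ref{Liou}) that are not of inertia type, such as the one in Example~\ref{ex:open}.

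These results concern exactly integrated fluxes and meshes with very flat elements. They do not affect the theory on shape-regular meshes. They also do not apply if $\uD$ is first replaced by its element averages, since the stiffness matrix is then $A_{FE}$. When element shapes are not controlled, this replacement guarantees a solvable system, whereas exact integration in general does not.

\section*{Appendix A: Proof of Lemma~\ref{lem:exp}}

At $\delta=\eps=0$ the points $O,B,C$ are collinear, so any face of $K_k$ containing all three has measure zero. The remaining faces are
\[
\conv(O,B,W_{(k)}),\qquad\conv(B,C,W_{(k)}),\qquad\conv(O,C,W_{(k)}).
\]
Their weights $\un\cdot\mathbf a_i$ in (\ref{ell}) are $s|F|$, $s|F|$, and $-2s|F|$. The points with barycentric coordinates $(\alpha,\beta,\tau)$ on them are
\[
X_k+\beta s\ut,\qquad X_k+(\alpha+2\beta)s\ut,\qquad X_k+2\beta s\ut .
\]
Each coordinate is the largest on a fraction $1/d$ of a face. Hence the coefficients of $v(B)$ and $v(C)$ in $\tilde\ell_k(v)$ are
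\begin{align*}
c_B&=\big\langle g(X_k+\beta s\ut)+g(X_k+(2\alpha+\beta)s\ut)\big\rangle,\\
c_C&=\big\langle g(X_k+(\alpha+2\beta)s\ut)-2g(X_k+2\beta s\ut)\big\rangle ,
\end{align*}
where $\alpha$ and $\beta$ have been exchanged in the second term of $c_B$. Taylor's formula gives
\[
c_B=2\mu_k+O(s),\qquad c_C+\tfrac12c_B=-s\,\big\langle(\beta-2\alpha)\,\partial_{\ut}g(X_k)\big\rangle+O(s^2).
\]
On the section of $\Sigma$ with $\tau$ fixed, $\alpha=\sigma-\beta$ and $\beta$ ranges over $[\underline\beta,\sigma]$. The mean of $\beta-2\alpha=3\beta-2\sigma$ over this interval is $\chi$. Since $X_k$ depends only on $\tau$, we obtain $c_C+\frac12c_B=-s\nu_k+O(s^2)$.

For $j\ne k$, the coefficient $c_j$ of $v(W_j)$ is the average, over the set where $\tau_j$ is the largest coordinate, of
\[
g(X_k+\beta s\ut)+g(X_k+(\alpha+2\beta)s\ut)-2g(X_k+2\beta s\ut)=s(\alpha-\beta)\,\partial_{\ut}g(X_k)+O(s^2).
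\]
That set is symmetric in $\alpha$ and $\beta$, so $c_j=O(s^2)$. Finally, $\ell_k$ annihilates constants, and therefore
\[
\tilde\ell_k(v)=c_B\,\rho(v)+\big(c_C+\tfrac12c_B\big)\rho_*(v)+\sum_{j\ne k}c_j\big(v(W_j)-v(O)\big).
\]
This is (\ref{expansion}) with $\tilde\mu_k=c_B$. \qed

\end{document}
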